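# Scaling Laws Make Alignment Reversible: Proofs for Linearized Models and Shallow ReLU Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned language models drift back toward their pre-trained behavior when they are fine-tuned again. Ji et al. (2025) call this *elasticity* and derive it for a model that compresses all of its datasets jointly. Real fine-tuning has no access to the earlier data, so what pulls the model back? We prove elasticity for sequential training. Our main setting is linearized fine-tuning of an arbitrary pre-trained network, with randomly sampled prompts, soft targets and training to convergence. Suppose that the learning curve of the features decays as a power law. Then *every* bounded alignment update built from gradients at $m$ prompts is undone, to any fixed accuracy, by $O(m)$ benign examples from the same prompt distribution. This happens on the edited prompts themselves, even when the benign data carry no information about their answers. The order $m$ is optimal. A near-linear bound holds for gradient flow on two-layer ReLU adapters of near-minimal norm, with uniform prompts in fixed dimension at least five. When pre-training on $n$ random labels is also linear, $t$ examples that are independent of the whole corpus restore the compression gain on overwritten labels whenever $m\ll t\ll n$. For Gaussian power-law features we compute the limiting recovery curve.

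## 1 Introduction

Fine-tuning on harmless data can remove safety training (Qi et al., 2024). It can also bring back answers that had been unlearned, although the new data do not contain them (Deeb and Roger, 2024; Hu et al., 2025; Siddiqui et al., 2025).

Ji et al. (2025) propose an explanation based on data volume. In their account a dataset behaves like a spring whose stiffness is its size, so a perturbation deforms the small alignment set far more than the large pre-training corpus. They conjecture that this permits *inverse alignment*, a cheap return to the base model. They also ask how the effect depends on scaling laws, and how much data it needs in order to appear.

Their theorem concerns an infinitesimal perturbation of a model fitted to the *union* of the datasets. The pre-training data therefore remain in the objective and supply the restoring force. In practice the stages are sequential, and the last stage sees only its own data.

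<p align="center"><b><i>What pulls a model back once its pre-training data are gone?</i></b></p>

We show that the size of a dataset determines the resolution at which its labels are stored. A small alignment set can only cover the answers of the base model with a coarse correction, and later training removes coarse corrections first. The learning curve of the model measures this resolution. All results below assume randomly sampled prompts, soft targets and a final stage trained to convergence.

- **(Reversion)** For linearized fine-tuning, we bound how much of any gradient-based alignment survives benign training (Theorem 4.1). The bound holds for every feature distribution, and even if the aligner knows the benign data in advance. It extends to benign prompts from another domain under a moment condition.
- **(Threshold)** Under a power-law learning curve, $\Theta(m)$ benign examples are sufficient, and in the worst case necessary, to undo a bounded alignment that used $m$ prompts (Theorem 4.2). Replay prompts count toward $m$, so this determines how much replay a durable edit needs.
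- **(Feature learning)** The upper bound persists, up to logarithms, under nonconvex gradient flow on a two-layer ReLU adapter of any width and near-minimal norm, for uniform prompts in fixed dimension $d\ge5$ (Theorem 4.3).
- **(Restoring force)** In a linear model pre-trained on random labels, overwritten labels regain their compression gain under data independent of the corpus (Theorem 5.1). We obtain the Hooke's law of Ji et al. for sequential training and the condition for full recovery. For Gaussian power-law features we obtain a closed form (Theorem 5.3).

## 2 Related Work

**Theories of fragile alignment.** Huang et al. (2026) split one fine-tuning step into a rebound term and a driving term, assuming a stable kernel. Springer et al. (2026) derive a local quartic law for the loss of alignment under a curvature condition. Bakman et al. (2026) show that there exist aligned models which one benign step breaks. Fazel et al. (2026) compute the linearized response behind relearning in knowledge-graph embeddings. We study the end point of training and the number of examples needed to reach it, uniformly over a class of aligners. Siddiqui et al. (2025) observe recovery from retain data alone and relate resistance to distance in weight space. Theorem 4.1(c) gives a necessary condition of that form.

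**Sequential linear models.** The description of training stages as projections is standard (Doan et al., 2021; Evron et al., 2022). Karakida and Akaho (2022) use the replica method to show that unequal sample sizes affect transfer and forgetting. Maini et al. (2022) study how examples are forgotten during training on a second split. Our subject is the *return* of labels that an intermediate stage removed. In motor learning, such returns are explained by fast and slow processes (Smith et al., 2006). Here the sizes of the datasets create the two scales. Our tools, symmetrization and contraction, are classical. The main step is to apply them both to the features and to their dual basis.

## 3 What Is Reversion?

### 3.1 Preliminaries

As in Ji et al., tokens are binary. A model assigns a logit $f(x)$ to a prompt $x$ and predicts token 1 with probability $\sigma(f(x))$, where $\sigma$ is the logistic function. Its code length on a target $q\in(0,1)$ is
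$$\ell(f,q)=\log(1+e^f)-qf .$$

**Linearized fine-tuning.** The base model $f_0$ is an arbitrary function. Fine-tuned models have the form
$$f_0(x)+\langle\phi(x),g\rangle ,$$
where $\phi$ takes values in a Hilbert space. For a network, $\phi(x)$ is the gradient of the logit at the pre-trained weights and $g$ is the change in weights (Malladi et al., 2023).

For a set $U$ of prompts, let $P_U$ be the orthogonal projection onto the span of $\phi(U)$, and let $Q_U=I-P_U$. If $U$ consists of $s$ random prompts and $x$ is a further one, put
$$v_s=\|Q_U\phi(x)\|^2 .$$
Then $\mathbb Ev_s$ is a learning curve. It is the Bayes error after $s$ noiseless examples, for a target drawn from the Gaussian process with kernel $\langle\phi(x),\phi(x')\rangle$.

**Assumption 3.1 (Sampling).** The prompts are exchangeable and their features are almost surely linearly independent. Moreover, $\mathbb Ev_s$ and $\mathbb Ev_s^{-1}$ are finite for all $s$ below the total number of prompts.

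Exchangeability covers independent sampling. It also covers sampling without replacement from the pre-training corpus, in which case $f_0$ and $\phi$ may depend on that corpus in any way.

### 3.2 The Sequential Protocol

Let $(\psi_x^U)_{x\in U}$ be the dual basis of $\phi(U)$ in its span, so that $\langle\psi_x^U,\phi(x')\rangle=\mathbf 1\{x=x'\}$. A *training stage* runs gradient descent, with a small step, on the summed code length of targets $\sigma(y_x)$, $x\in U$. Starting from $g$, it converges to
$$Q_Ug+\sum_{x\in U}\big(y_x-f_0(x)\big)\psi_x^U. \tag{1}$$
Indeed, the iterates stay in $g+\operatorname{span}\phi(U)$. The logits on $U$ are coordinates on this affine space, and in them the loss is smooth, strictly convex and coercive.

**Definition 3.2 (Alignment).** An aligner receives a set $A$ of $m$ prompts. It edits a subset $H$ of $k$ of them, with indices fixed in advance, and replays the others. An update $\Delta$ is *admissible* if it lies in $\operatorname{span}\phi(A)$, changes each logit on $H$ by at most $B$, and leaves the logits on $A\setminus H$ unchanged.

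The span condition holds for gradient descent, SGD and momentum on any objective built from the outputs on $A$, including preference and reward objectives. A method that also changes the replayed outputs is covered by taking $k=m$.

The *benign stage* trains on a set $T$ of $t$ further prompts that the base model already fits, so its targets are $\sigma(f_0(x))$. By (1), it turns $\Delta$ into $Q_T\Delta$.

**Definition 3.3 (Survival).**
$$\mathcal S=\mathbb E\ \sup_{\Delta\text{ admissible}}\ \frac1k\sum_{x\in H}\big|\langle\phi(x),Q_T\Delta\rangle\big| .$$

Since $\ell$ is 1-Lipschitz in the logit, $\mathcal S$ also bounds the mean KL divergence between the base model and the final model on $H$. The supremum is inside the expectation, so the aligner may know $T$.

### 3.3 The Scaling Law

**Assumption 3.4 (Scaling law).** There are constants $b,C>0$ and a nonincreasing function $L>0$, with $(s+1)^bL(s)$ nondecreasing, such that
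$$\mathbb Ev_s\le C\,L(s),\qquad \mathbb Ev_s^{-1}\le C/L(s)$$
for all $s$ below the total number of prompts. A *power law* means $L(s)=(s+1)^{-\beta}$ with $\beta>0$.

**Proposition 3.5.** A power law holds in both of the following cases, with independent prompts.

1. The features have independent centered Gaussian coordinates with variances $j^{-(1+\beta)}$, $j\ge1$.
2. Prompts are uniform on the sphere $S^d$, $d\ge2$, and the kernel has the Sobolev space $H^{(d+1)/2}(S^d)$ as its reproducing kernel Hilbert space, with an equivalent norm. Here $\beta=1/d$.

The second case includes the tangent kernels of infinitely wide, fully connected ReLU networks of depth at least three (Bietti and Bach, 2021; Chen and Xu, 2021). All proofs are in Appendix A.

## 4 Why Does Alignment Not Last?

### 4.1 Inverse Alignment by Benign Data

**Theorem 4.1 (Reversion).**

(a) Under Assumption 3.1, for $k\le t$,
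$$\mathcal S\le 16B\sqrt{\mathbb Ev_{t-k}\cdot\mathbb Ev_{m+k-1}^{-1}}\,.$$

(b) Suppose instead that $A$ and $T$ are independent i.i.d. samples from two laws $\nu$ and $\mu$, each satisfying Assumption 3.1 for all sample sizes. Suppose that
$$\mathbb E_\nu|\langle\phi,g\rangle|^p\le\Lambda^p\,\mathbb E_\mu|\langle\phi,g\rangle|^p\qquad\text{for all }g\text{ and }p=1,2 .$$
Then, for $k\le t$,
$$\mathcal S\le32\Lambda B\sqrt{\mathbb E_\mu v_{t-k}\cdot\mathbb E_\nu v_{m+k-1}^{-1}}\,.$$

(c) Under Assumption 3.1, replace the admissible updates in Definition 3.3 by *all* $\Delta$ with $\|\Delta\|\le\rho$. Then the survival is at most $4\rho\sqrt{\mathbb Ev_{t-j}/j}$ for every $1\le j\le\min(k,t)$.

In (a), the first factor is what $t$ examples leave undetermined. The second is the squared weight norm spent on one edit when about $m$ prompts are held in place. Their product is small when the learning curve falls substantially between $m$ and $t$.

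The benign data need not say anything about the erased answers. For instance, if $f_0$ has memorized independent labels, the targets on $T$ are independent of those on $H$. The answers still return.

Part (b) allows the two domains to be mutually singular. It holds, for example, for centered Gaussian features with $\Sigma_\nu\preceq\Lambda^2\Sigma_\mu$. Some overlap of features is necessary, since benign training never touches a direction orthogonal to all benign features.

Part (c) applies to every optimizer. Under a power law it gives survival $O(\rho\,t^{-(1+\beta)/2})$ for $2\le t\le2k$. An update whose norm stays bounded as the alignment set grows is therefore reversed by a number of examples independent of $m$. This is the regime $t\ll m$ in which Ji et al. define inverse alignment.

### 4.2 The Price of Durability

For disjoint samples $U,T$ of sizes $s,t$, define the *retention*
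$$R(s,t)=\tfrac1s\,\mathbb E\operatorname{tr}(P_UQ_T)\in[0,1].$$

**Theorem 4.2 (Threshold).** Under Assumptions 3.1 and 3.4, there are $c_1,c_2>0$, depending only on $b$ and $C$, such that for all $1\le k\le m$,
$$\frac{\mathcal S}{B}\ \ge\ R(m,t)\ \ge\ \max\Big\{1-\frac tm,\ c_1\frac{L(m+t)}{L(m)}\Big\},$$
and, if $t\ge2m$,
$$\frac{\mathcal S}{B}\ \le\ c_2\sqrt{\frac{L(m+t)}{L(m)}}\,.$$
Ordinary training with independent random edits $\pm B$ retains exactly $B\,R(m,t)$ in the direction of each edit, on average.

Thus all admissible alignments are reversed exactly when $L(m+t)\ll L(m)$. Under a power law, $t=O(m\varepsilon^{-2/\beta})$ examples leave at most an $\varepsilon$ fraction of $B$, while $t\le\varepsilon m$ examples can leave a $1-\varepsilon$ fraction.

The bounds do not depend on $k$. To protect even a single edit against $t$ benign examples, an admissible aligner needs $\Omega(t)$ sampled prompts. Ordinary replay achieves this order. Ji et al. suggest balancing data volumes as a defense, and in this setting no choice of alignment objective can substitute for it.

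### 4.3 Reversion Under Feature Learning

The effect also occurs without linearization. Consider the logit $f_0+g_\theta$, where
$$g_\theta(x)=\sum_j a_j\,(w_j\cdot x+b_j)_+$$
is an adapter of any finite width and $\theta$ lists all of its weights.

Call $\theta_1$ a *$K$-efficient alignment* if $|g_{\theta_1}|\le B$ on $A$, and $\|\theta_1\|^2$ is at most $K$ times the infimum of $\|\theta\|^2$ over adapters that agree with $g_{\theta_1}$ on $A$. For width above $m$, a global minimizer of any loss on the outputs on $A$, plus weight decay, meets the norm condition with $K=1$.

**Theorem 4.3 (Trained features).** Let the prompts be independent and uniform on $[0,1]^d$ with $d\ge5$, and let $2m\le t\le m^2$. Starting from $\theta_1$, train all adapter weights by gradient flow $\theta(\tau)$, in the Clarke sense, on the benign code length, with no weight decay. Then
$$\mathbb E\ \sup_{\theta_1\ K\text{-efficient}}\ \limsup_{\tau\to\infty}\ \frac1m\sum_{x\in A}|g_{\theta(\tau)}(x)|\ \le\ C_d\,KB\Big(\frac mt\Big)^{3/(2d)}\log t .$$

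For fixed $d$, $K$ and accuracy, $O(m\log^{2d/3}m)$ benign examples therefore suffice. The width is arbitrary and the neurons may move freely.

## 5 How Does Pre-training Come Back?

So far the last stage has used targets that the base model fits. We now remove that link as well.

### 5.1 Existence of a Restoring Force

In this section pre-training is also a stage of the form (1), started from the zero function. It uses a corpus $U\supseteq A$ of $n$ prompts, with i.i.d. integrable, nonconstant logit labels $y_x$. The last stage trains on $t$ new prompts with arbitrary integrable logit labels $z_x$. The labels $y$, the labels $z$ and the prompts are mutually independent, and $\phi$ is fixed.

We measure what a model remembers by compression. Let $q=\sigma(y)$, let $\tilde q$ be an independent decoy with the same law, and put $J=\operatorname{Cov}(q,y)>0$. The *compression gain* of a model $f$ on a set of examples is the average, over that set, of
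$$\Gamma=\frac1J\,\mathbb E\big[\ell(f(x),\tilde q_x)-\ell(f(x),q_x)\big].$$
A model that fits the labels has gain 1, and a model independent of them has gain 0. This is a normalized covariance penalty in the sense of Efron (2004).

To *overwrite* $A$ means to train on it with fresh labels $y'$, which have the law of $y$ and are independent of everything else. Afterwards the old labels have gain 0.

**Theorem 5.1 (Spontaneous recovery).** Let Assumption 3.1 hold.

(a) Overwrite $A$ and then run the last stage. The gains are:

| Labels | Gain |
|---|---|
| corpus labels outside $A$ | $R(n,t)$ |
| alignment labels | $R(m,t)$ |
| overwritten corpus labels | $\Gamma_{\rm old}=R(n,t)-R(m,t)$ |

(b) For all positive $s,t$,
$$s\,\big(1-R(s,t)\big)=t\,\big(1-R(t,s)\big)\le t .$$

(c) Replace overwriting by any admissible update, which may depend on all the data. After the last stage, the gain on the corpus labels of $H$ is at least $1-t/n-\mathcal S/J$.

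Under a power law, Theorem 4.2 and (a) show that $\Gamma_{\rm old}\to1$ when $m\ll t\ll n$. In the same range, the gain on the alignment labels tends to 0. The older labels win, although the last stage favors neither set. By (c), no admissible aligner with bounded $B$ prevents this.

As an intuition, picture interpolation on a line. Pre-training stores an answer in a spike of width $1/n$. Alignment cancels it with a bump of width $1/m$. Training on $t$ new points flattens whatever is wider than $1/t$, so the bump disappears and the spike is exposed.

**Hooke's law.** Call $1-R(s,t)$ the deformation of a dataset of size $s$. Under a power law and for $s\ge2t$, part (b) and Theorem 4.2 give
$$s\times\text{deformation}=t\,\big(1-O((t/s)^{\beta/2})\big).$$
This is the inverse proportionality proposed by Ji et al., now for sequential training. The force is the number of new examples. For $t\ll m$, the alignment set deforms about $n/m$ times as much as the corpus.

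Isotropic Gaussian features in dimension $D\ge s+t$ give $R(s,t)=1-t/D$ for every $s$. In that model $\Gamma_{\rm old}=0$, so it cannot show the effect.

### 5.2 Internal Factors of Recovery

A model of limited size has a learning curve that saturates. We represent this by a floor $\delta\ge0$.

**Corollary 5.2 (When recovery is complete).** Consider a sequence of overwriting experiments that satisfy Assumptions 3.1 and 3.4 with $L(s)=(s+1)^{-\beta}+\delta$ and fixed $\beta,C$. If $\Gamma_{\rm old}\to1$, then
$$m/n\to0\qquad\text{and}\qquad\delta m^\beta\to0 .$$
Conversely, these two conditions give $\Gamma_{\rm old}\to1$ for $t=\lceil\sqrt{mn}\,\rceil$.

Full recovery thus requires the alignment set to be small relative to both the corpus and the saturation scale $\delta^{-1/\beta}$. More pre-training data widens this range. So does a larger model, to the extent that it saturates later. Both trends agree in direction with the experiments of Ji et al.

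**Theorem 5.3 (Recovery curve).** For the Gaussian features of Proposition 3.5, let $m\to\infty$ with $n\ge m$ and $t/m$ bounded. Then
$$\Gamma_{\rm old}=F(t/n)-F(t/m)+o(1),\qquad F(x)=\frac{1-x}{1-x^{1+\beta}},$$
where $F(1)=1/(1+\beta)$.

The function $F$ decreases from 1 to 0, so the limiting recovery is positive whenever $t>0$ and $n>m$ on the scale of $m$. At $\beta=1$ we have $F(t/s)=s/(s+t)$. This is the weight that joint compression gives to a dataset of size $s$ mixed with $t$ new examples.

## 6 Conclusion and Outlook

In the models studied here, elasticity does not require access to the pre-training data. It follows from a learning curve that keeps falling beyond the size of the alignment set. For linearized fine-tuning, this gives the order of the data needed to undo the most durable admissible alignment.

### 6.1 Limitations

We do not analyze nonlinear full fine-tuning of a transformer, early stopping or hard labels, and we report no experiments. Prompts are sampled, so an aligner that designs its prompts or leaves the gradient span is constrained only by Theorem 4.1(c). Theorem 4.2 determines the threshold in $t$, but its two decay exponents differ by a factor of two. Theorem 4.3 is an upper bound only, and its constant depends on $d$.

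Section 5 restores the compression gain, but interpolating unrelated labels also adds noise. Closeness to the base model in KL divergence is claimed only in Section 4. Finally, we do not derive the observation of Ji et al. that longer alignment can be reversed faster. Our worst-case threshold grows with $m$.

### 6.2 Broader Impacts

Checking edited prompts just after alignment says little about their later behavior. Our results suggest repeating that check after benign fine-tuning on several times as many examples as the aligner used. They also suggest reporting the replay budget of an edit as part of any durability claim.

## A Assumptions and Proofs

We write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$, and $\epsilon_i$ denotes independent uniform signs. We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) in the following form. For every bounded $\mathcal V\subset\mathbb R^k$,
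$$\Big\|\sup_{a\in\mathcal V}\Big|\sum_i\epsilon_i|a_i|\Big|\Big\|_{L^2}\le2\,\Big\|\sup_{a\in\mathcal V}\Big|\sum_i\epsilon_ia_i\Big|\Big\|_{L^2}. \tag{2}$$

### A.1 A Swapping Lemma

**Lemma A.1.** Let $(u_i,u_i')_{i\le k}$ be random pairs whose joint law is unchanged when the members of any one pair are exchanged. Let $\mathcal G$ be a pointwise bounded class of real functions containing 0, and put
$$Z=\sup\Big\{\sum_i|g(u_i)|:\ g\in\mathcal G,\ g(u_1')=\dots=g(u_k')=0\Big\}.$$
Then
$$\|Z\|_{L^2}\le4\,\Big\|\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_ig(u_i)\Big|\Big\|_{L^2}.$$
If $\mathcal G$ is the unit ball of linear functionals on a Hilbert space, the right side equals $4(\mathbb E\sum_i\|u_i\|^2)^{1/2}$.

*Proof.* We have
$$0\le Z\le\sup_{g\in\mathcal G}\sum_i\big(|g(u_i)|-|g(u_i')|\big).$$
Exchange pair $i$ whenever $\epsilon_i=-1$. This shows that the right side has the law of $\sup_g\sum_i\epsilon_i(|g(u_i)|-|g(u_i')|)$. That variable is at most the sum of two variables, each distributed as $\sup_g|\sum_i\epsilon_i|g(u_i)||$. Apply (2) conditionally on the pairs. In the Hilbert case, $\mathbb E_\epsilon\|\sum_i\epsilon_iu_i\|^2=\sum_i\|u_i\|^2$. ∎

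### A.2 Proof of Theorem 4.1

**Step 1: what benign training leaves.** Split $T=T_1\cup T_2$ with $|T_2|=k$. Write $H=\{x_1,\dots,x_k\}$ and $T_2=\{x_1',\dots,x_k'\}$. Put
$$W=\sup\Big\{\sum_i|\langle\phi(x_i),g\rangle|:\ \|g\|\le1,\ g\perp\phi(T)\Big\}.$$
Let $u_i=Q_{T_1}\phi(x_i)$ and $u_i'=Q_{T_1}\phi(x_i')$. Every $g$ in the supremum satisfies $\langle\phi(x_i),g\rangle=\langle u_i,g\rangle$ and $\langle u_i',g\rangle=0$. By exchangeability, Lemma A.1 applies and gives
$$\|W\|_{L^2}\le4\sqrt{k\,\mathbb Ev_{t-k}}\,. \tag{3}$$
Since $Q_T\Delta\perp\phi(T)$ and $\|Q_T\Delta\|\le\|\Delta\|$, every update satisfies
$$\sum_{x\in H}|\langle\phi(x),Q_T\Delta\rangle|\le\|\Delta\|\,W. \tag{4}$$

The average over $H$ is the mean of the averages over its $j$-element subsets. Applying (3) and (4) to each subset, with $j$ in place of $k$, proves (c).

**Step 2: how large an admissible update can be.** Let $\psi_x=\psi_x^{A\cup T_2}$. The number $\|\psi_x\|^{-2}$ is the squared distance from $\phi(x)$ to the span of the other $m+k-1$ features. Hence
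$$\mathbb E\|\psi_x\|^2=\mathbb Ev_{m+k-1}^{-1}.$$

Let $\Delta$ be admissible. Because $\Delta\in\operatorname{span}\phi(A)$, we have $\langle\psi_x,\Delta\rangle=0$ for $x\in T_2$. Because replayed logits are unchanged, we have $\langle\phi(x),\Delta\rangle=0$ for $x\in A\setminus H$. Expanding in the dual basis gives
$$\|\Delta\|^2=\sum_{x\in A\cup T_2}\langle\phi(x),\Delta\rangle\langle\psi_x,\Delta\rangle\le B\sum_{x\in H}|\langle\psi_x,\Delta\rangle|\le B\,\|\Delta\|\,W^*,$$
where
$$W^*=\sup\Big\{\sum_i|\langle\psi_{x_i},g\rangle|:\ \|g\|\le1,\ g\perp\psi_{x_1'},\dots,\psi_{x_k'}\Big\}.$$
Exchanging $x_i$ and $x_i'$ exchanges their dual vectors and fixes all the others. So Lemma A.1 applies to the pairs $(\psi_{x_i},\psi_{x_i'})$. We conclude that all admissible updates satisfy
$$\|\Delta\|\le BW^*,\qquad\text{where}\quad\|W^*\|_{L^2}\le4\sqrt{k\,\mathbb Ev_{m+k-1}^{-1}}\,. \tag{5}$$

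**Step 3: proof of (a).** By (4) and (5), $\mathcal S\le(B/k)\,\mathbb E[WW^*]$. Apply Cauchy–Schwarz with (3) and (5).

**Step 4: proof of (b).** Step 2 holds with $k$ auxiliary prompts from $\nu$ in place of $T_2$. To bound $W$, write $g(x)=\langle\phi(x),g\rangle$ and take all suprema over $\|g\|\le1$. Then
$$W\le\sup_{g\perp\phi(T_1)}\Big|\sum_i\big(|g(x_i)|-\mathbb E_\nu|g|\big)\Big|+\Lambda k\sup_{g\perp\phi(T)}\mathbb E_\mu|g| .$$

Condition on $T_1$. Symmetrization and (2) bound the $L^2$ norm of the first term by $4(k\,\mathbb E\|Q_{T_1}\phi(x_1)\|^2)^{1/2}$. Summing the hypothesis with $p=2$ over an orthonormal basis of $\phi(T_1)^\perp$ bounds this by $4\Lambda\sqrt{k\,\mathbb E_\mu v_{t-k}}$.

The second term is at most $\Lambda\,\mathbb E[\widetilde W\mid T]$, where $\widetilde W$ is defined like $W$ but with $k$ fresh prompts from $\mu$. By Jensen's inequality and (3), its $L^2$ norm has the same bound. Thus
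$$\|W\|_{L^2}\le8\Lambda\sqrt{k\,\mathbb E_\mu v_{t-k}},$$
and Step 3 gives (b). ∎

### A.3 Proof of Theorem 4.2

For any set $U$ of $s$ prompts, $P_U=\sum_{x\in U}\psi_x^U\otimes\phi(x)$. Taking the trace against $Q_T$ and using exchangeability gives, for each fixed index $x\in U$,
$$\mathbb E\langle\phi(x),Q_T\psi_x^U\rangle=R(s,t). \tag{6}$$

Training with random edits produces the admissible update $\Delta=B\sum_{x\in H}\epsilon_x\psi_x^A$. By (6),
$$\mathbb E[\epsilon_x\langle\phi(x),Q_T\Delta\rangle]=B\,R(m,t),$$
so $\mathcal S\ge B\,R(m,t)$. Since $\operatorname{tr}(P_AP_T)\le t$, we also have $R(m,t)\ge1-t/m$.

Next, compress $Q_T$ to $\operatorname{span}\phi(A)$. The determinant of this operator is the Gram determinant of $Q_T\phi(A)$ divided by that of $\phi(A)$. Expand both by Gram–Schmidt. The arithmetic–geometric mean inequality and Jensen's inequality then give
$$R(m,t)\ge\exp\Big(\frac1m\sum_{j=0}^{m-1}\big(\mathbb E\log v_{t+j}-\mathbb E\log v_j\big)\Big).$$
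By Jensen's inequality and Assumption 3.4, $|\mathbb E\log v_s-\log L(s)|\le\log C$. Moreover,
$$L(t+j)\ge L(t+m),\qquad L(j)\le\Big(\frac{m+1}{j+1}\Big)^bL(m),\qquad\frac{(m+1)^m}{m!}\le e^m .$$
This proves the lower bound with $c_1=e^{-b}C^{-2}$.

If $t\ge2m$, then $L(t-k)\le3^bL(m+t)$ and $L(m+k-1)\ge2^{-b}L(m)$. Theorem 4.1(a) gives the upper bound with $c_2=16\cdot6^{b/2}C$. ∎

### A.4 Proof of Theorem 4.3

In this proof $C$ denotes constants depending only on $d$. For a unit vector $\omega=(w,b)\in\mathbb R^{d+1}$, let $n_\omega(x)=(w\cdot x+b)_+$. Let $\mathcal G$ be the convex hull of the functions $\pm n_\omega$.

Every adapter satisfies $g_\theta\in\frac12\|\theta\|^2\,\mathcal G$. Conversely, every function in $\rho\,\mathcal G$ is an adapter with $\|\theta\|^2\le2\rho$, after balancing each neuron.

**Step 1: the flow fits the benign data without increasing the norm.** Let
$$\ell_x(u)=\ell\big(f_0(x)+u,\sigma(f_0(x))\big)-\ell\big(f_0(x),\sigma(f_0(x))\big).$$
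This function is convex and nonnegative, and it vanishes only at 0. Put $\mathcal L(\theta)=\sum_{x\in T}\ell_x(g_\theta(x))$.

The adapter is 2-homogeneous in $\theta$. Euler's identity, which holds for Clarke subgradients (Lyu and Li, 2020), gives for almost every $\tau$
$$\frac{d}{d\tau}\|\theta\|^2=-4\sum_{x\in T}\ell_x'(g_\theta(x))\,g_\theta(x)\le-4\mathcal L(\theta).$$
So $\|\theta(\tau)\|\le\|\theta_1\|$ and $\int_0^\infty\mathcal L\,d\tau<\infty$. The trajectory is bounded, so $\mathcal L(\theta(\tau))$ is Lipschitz in $\tau$ and therefore tends to 0.

Every limit point thus gives a function in $\frac12\|\theta_1\|^2\mathcal G$ that vanishes on $T$. The limit superior in the theorem is consequently at most $\|\theta_1\|^2\,W/(2m)$, where
$$W=\sup\Big\{\sum_{x\in A}|g(x)|:\ g\in\mathcal G,\ g|_T=0\Big\}.$$

**Step 2: the cost of alignment.** We first recall the Sobolev embedding of Mao et al. (2024), with its argument. Let $G$ be smooth and compactly supported. Fourier inversion in polar coordinates gives
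$$G(x)=\int_{S^{d-1}}G_w(w\cdot x)\,dw,\qquad\widehat{G_w}(r)=c_d\,|r|^{d-1}\widehat G(rw).$$
On $[-\sqrt d,\sqrt d]$, Taylor's formula writes $G_w$ as a signed mixture of a constant and shifted ReLUs, with total mass at most $C\|G_w\|_{H^2(\mathbb R)}$. By Cauchy–Schwarz and Plancherel,
$$\int\|G_w\|_{H^2}\,dw\le C\Big(\int(1+|\xi|^2)^2|\xi|^{d-1}|\widehat G(\xi)|^2\,d\xi\Big)^{1/2}\le C\|G\|_{H^{(d+3)/2}} .$$
The restriction of $\mathcal G$ to $A$ is a compact convex subset of $\mathbb R^m$. Hence some function in $C\|G\|_{H^{(d+3)/2}}\,\mathcal G$ agrees with $G$ on $A$.

Let $\delta_x$ be half the distance from $x\in A$ to the nearest other point of $A$. Fix a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$. For any values $|e_x|\le B$, the function
$$G=\sum_{x\in A}e_x\,\chi\big((\cdot-x)/\delta_x\big)$$
interpolates them, and its summands have disjoint supports. So $\|G\|_{H^r}^2\le CB^2\sum_x\delta_x^{d-2r}$ for each fixed integer $r$.

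For odd $d$, use $r=(d+3)/2$ and Cauchy–Schwarz. For even $d$, interpolate between $r=(d+2)/2$ and $r=(d+4)/2$. In both cases,
$$\|G\|_{H^{(d+3)/2}}^2\le CB^2M^2,\qquad M^2:=\Big(\sum_x\delta_x^{-2}\Big)^{1/2}\Big(\sum_x\delta_x^{-4}\Big)^{1/2}.$$
Since $\Pr(\delta_x\le r)\le Cmr^d$ and $d\ge5$, we have $\mathbb E\delta_x^{-p}\le Cm^{p/d}$ for $p=2,4$. Therefore every $K$-efficient alignment satisfies
$$\|\theta_1\|^2\le CKBM,\qquad\text{where}\quad\|M\|_{L^2}\le Cm^{1/2+3/(2d)}. \tag{7}$$

**Step 3: the bound on $W$.** Always $W\le Cm$, so we may assume that $t$ exceeds a constant depending on $d$. Split $T=T_1\cup T_2$ with $|T_2|=m$, so that $|T_1|\ge t/2$. Partition the cube into cells of side
$$h=1\big/\big\lfloor(t/(10\log t))^{1/d}\big\rfloor .$$
Except with probability $t^{-4}$, every cell contains a point of $T_1$. Condition on such a $T_1$.

For a point $x$, choose $z_0\in T_1$ in the cell of $x$. For $1\le i\le d$, choose $z_i\in T_1$ in the cell of $x\pm4dh\,\mathbf e_i$, taking a sign that stays inside the cube. The matrix with columns $z_i-z_0$ differs from a diagonal matrix with entries $\pm4dh$ by at most $2dh$ in operator norm. Hence there are coefficients with
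$$\sum_ic_i=1,\qquad\sum_ic_iz_i=x,\qquad\sum_i|c_i|\le C .$$

Define $r_x(g)=g(x)-\sum_ic_ig(z_i)$. This functional annihilates affine functions, and $r_x(g)=g(x)$ whenever $g$ vanishes on $T_1$. Apply Lemma A.1 to the functions $x\mapsto r_x(g)$, pairing $A$ with $T_2$. By linearity in $g$,
$$\|W\|_{L^2}\le4\,\Big\|\sup_\omega\Big|\sum_{x\in A}\epsilon_x\,r_x(n_\omega)\Big|\Big\|_{L^2}.$$

We have $|r_x(n_\omega)|\le Ch$. Also, $r_x(n_\omega)=0$ unless $x$ lies within $Ch$ of the hyperplane $\{w\cdot x+b=0\}$, which has probability at most $Ch$. For fixed $\omega$, the summands are thus independent, centered, bounded by $Ch$ and of variance at most $Ch^3$.

They are also $C$-Lipschitz in $\omega$. Passing to a $t^{-2}$-net of the sphere, of size at most $(3t^2)^{d+1}$, changes the sum by at most $Cm/t^2\le Ch$. Bernstein's inequality and a union bound give
$$\|W\|_{L^2}\le C\big(\sqrt{mh^3\log t}+h\log t\big)\le C\sqrt{mh^3\log t}\,. \tag{8}$$
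The last step uses $mh\ge m^{1-2/d}\ge C^{-1}\log t$, which follows from $t\le m^2$. The exceptional event for $T_1$ adds at most $Cmt^{-2}\le Ch$, so (8) also holds unconditionally.

**Step 4.** By Step 1, Cauchy–Schwarz, (7) and (8), the expectation in the theorem is at most
$$CKB\,(mh^d)^{3/(2d)}\sqrt{\log t}\,.$$
Finally, $h^d\le C\log t/t$ and $\frac12+\frac3{2d}<1$. ∎

### A.5 Proofs of Theorem 5.1 and Corollary 5.2

The term $\log(1+e^f)$ cancels in the definition of the gain, so
$$\Gamma=J^{-1}\,\mathbb E[(q_x-\tilde q_x)f(x)].$$
Pre-training produces $\theta_0=\sum_{x\in U}y_x\psi_x^U$. By (1), the final weights are
$$Q_T\theta_0+Q_T\Delta+\sum_{x\in T}z_x\psi_x^T. \tag{9}$$

**(a)** Overwriting gives $\Delta=\sum_{x\in A}(y_x'-y_x)\psi_x^A$. So $f(x)$ is linear in the labels, with coefficients that depend only on the prompts. These coefficients are integrable by Assumption 3.1 and Cauchy–Schwarz.

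The factor $q_x-\tilde q_x$ is centered and independent of the prompts and of all other labels. The gain on a label therefore equals the expected coefficient of that label in $f(x)$. The coefficient of $y_x$ is
$$\langle\phi(x),Q_T\psi_x^U\rangle-\mathbf 1\{x\in A\}\,\langle\phi(x),Q_T\psi_x^A\rangle,$$
and that of $y_x'$ is $\langle\phi(x),Q_T\psi_x^A\rangle$. Now use (6).

**(b)** For disjoint samples $U,T$ of sizes $s,t$, both expressions equal $\mathbb E\operatorname{tr}(P_UP_T)$, which is at most $t$.

**(c)** In (9), the first term contributes $R(n,t)\ge1-t/n$ to the gain, and the third contributes 0. Since $|q_x-\tilde q_x|\le1$, the second contributes at least $-\mathcal S/J$. ∎

**Proof of Corollary 5.2.** If $\Gamma_{\rm old}\to1$, then $R(m,t)\to0$ and $R(n,t)\to1$. The lower bound of Theorem 4.2 forces $L(m+t)/L(m)\to0$. Hence $\delta m^\beta\to0$ and $t/m\to\infty$.

Suppose that $n/m$ stayed bounded along a subsequence. Then $t/n\to\infty$ and $\delta n^\beta\to0$ along it. The upper bound of Theorem 4.2, with $n$ in place of $m$, would give $R(n,t)\to0$. This is a contradiction.

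Conversely, let $t=\lceil\sqrt{mn}\,\rceil$. Then $1-R(n,t)\le t/n\to0$, and
$$\frac{L(m+t)}{L(m)}\le\Big(\frac{m+1}{m+t+1}\Big)^\beta+\delta(m+1)^\beta\to0 .$$
So $R(m,t)\to0$ by Theorem 4.2. ∎

### A.6 Proof of Theorem 5.3

Put $\alpha=1+\beta$, $\lambda_j=j^{-\alpha}$ and $h(u)=u/(1+u)$. We compute the expected projection by the leave-one-out method, as in Dereziński et al. (2020).

The Gram matrix of $s\ge2$ prompts is $G=\sum_j\lambda_jZ_jZ_j^\top$, with independent standard Gaussian vectors $Z_j\in\mathbb R^s$. Let $G_j$ omit term $j$, and let $P$ be the projection onto the $s$ features. By the Sherman–Morrison formula,
$$P_{jj}=h(\lambda_j\xi_j),\qquad\xi_j=Z_j^\top G_j^{-1}Z_j,\qquad\sum_jP_{jj}=s .$$
By sign symmetry, $\mathbb EP$ is diagonal.

We have $G_j\succeq\lambda_{4s+1}V$, where $V$ is an $s\times s$ Wishart matrix with $4s$ degrees of freedom. The inverse Wishart moment formula gives
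$$\mathbb E\|V^{-1}\|_F^2=\frac{s(4s-1)}{3s(3s-1)(3s-3)}=O(1/s).$$
Hence $\mathbb E\|G_j^{-1}\|_F^2=O(s^{2\alpha-1})$, uniformly in $j$.

Put $\kappa=\operatorname{tr}G^{-1}$. Given $G_j$, the variable $\xi_j$ has mean $\operatorname{tr}G_j^{-1}$ and variance $2\|G_j^{-1}\|_F^2$. Also, $G_j^{-1}-G^{-1}$ has rank one and lies between 0 and $G_j^{-1}$. Therefore $\mathbb E|\xi_j-\kappa|=O(s^{\alpha-1/2})$. With $\gamma=1-1/(2\alpha)<1$, it follows that
$$\sum_j\mathbb E|P_{jj}-h(\lambda_j\kappa)|\le\sum_j\min\{1,\,O(j^{-\alpha}s^{\alpha-1/2})\}=O(s^\gamma). \tag{10}$$

Let $a=\int_0^\infty(1+u^\alpha)^{-1}du$ and
$$h_s(u)=\frac{s^\alpha}{s^\alpha+(au)^\alpha}.$$
Then $\int_0^\infty h_s=s$, and $\sum_jh_s(j)\in[s-1,s]$. Since $h_s(j)=h(\lambda_j(s/a)^\alpha)$, the differences $h(\lambda_j\kappa)-h_s(j)$ all have the same sign. Thus
$$\sum_j|h(\lambda_j\kappa)-h_s(j)|\le1+\Big|\sum_jh(\lambda_j\kappa)-s\Big| .$$
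Together with (10) and $\sum_jP_{jj}=s$, this gives $\sum_j|\mathbb EP_{jj}-h_s(j)|=O(s^\gamma)$.

For independent samples $U,T$ of sizes $s,t\ge2$, we obtain
$$\mathbb E\operatorname{tr}(P_UP_T)=\int_0^\infty h_sh_t\,du+O(s^\gamma+t^\gamma).$$
The identity $(s^\alpha-t^\alpha)h_sh_t=s^\alpha h_t-t^\alpha h_s$ evaluates the integral as
$$\frac{s^\alpha t-t^\alpha s}{s^\alpha-t^\alpha},$$
and the case $s=t$ follows by continuity. So
$$R(s,t)=F(t/s)+O\big((s^\gamma+t^\gamma)/s\big).$$
For $t\le1$, the same estimate follows from $R(s,t)\ge1-t/s$. Apply it with $s=n$ and $s=m$ in Theorem 5.1(a). ∎

### A.7 Proof of Proposition 3.5

**Gaussian features.** In the notation of Section A.6, $G\succeq\lambda_{4s}V$ and $\mathbb EV^{-1}=I/(3s-1)$ for every $s\ge1$. Hence
$$\mathbb Ev_{s-1}^{-1}=\mathbb E(G^{-1})_{11}\le\frac{(4s)^\alpha}{3s-1}=O(s^\beta).$$

For the other bound we follow Halko et al. (2011). Let $s\ge4$ and $j=\lfloor s/4\rfloor$. Choose the minimum-norm coefficient vector $w\in\mathbb R^s$ with which the sample reproduces the first $j$ coordinates of the new feature. Then $\mathbb E\|w\|^2=j/(s-j-1)\le1$. The remaining coordinates are independent of $w$, so
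$$\mathbb Ev_s\le2\sum_{i>j}\lambda_i=O(s^{-\beta}).$$
For $s<4$, use $v_s\le v_0$.

**Sobolev kernels.** At a prompt $x$, the number $v_s$ is the supremum of $g(x)^2$ over functions of norm at most 1 that vanish on the sample. Let $r$ be the distance from $x$ to the sample.

The embedding $H^{(d+1)/2}\subset C^{0,1/2}$ gives $v_s=O(r)$. A smooth bump of height 1 and radius $r$ has squared norm $O(1/r)$, which gives $v_s^{-1}=O(1/r)$. For uniform prompts and $d\ge2$, we have $\mathbb Er=O(s^{-1/d})$ and $\mathbb Er^{-1}=O(s^{1/d})$. Finally, $v_0$ is bounded above and below. ∎
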